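# A Note on Routing Prescribed Pairs in the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider source–sink pairs in the $n$-dimensional hypercube, with distinct sources, distinct sinks, and distance at most $r$ within each pair. We show that every source can be joined to its own sink by a path of length $O(r^{3/2}\log n)$, so that each edge is used $O(r\log^2 n)$ times. The paths need not be shortest or monotone. Bounds polynomial in $r$ and in the logarithm of the degree hold in every finite abelian Cayley graph. For vertex congestion in the hypercube we obtain $r^2\,2^{O(\sqrt{\log n})}$, and show that no bound independent of $n$ is possible, even for $r=2$.

## 1 Introduction

Goldreich, Goldwasser and Ron [8] reduced the testing of monotonicity to a conjecture about the Boolean lattice, which was then proved by Lehman and Ron [10]. It asserts that if $m$ strings on one level are matched to $m$ comparable strings on another, then the two sets are joined by $m$ vertex-disjoint monotone paths. Neither the length of these paths nor their congestion grows with the dimension.

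The paths may, however, change the matching. An example of Kleitman, included in [8], shows that this is unavoidable, and the later extensions of the theorem [2, 6, 13] retain the same freedom. Briët, Chakraborty, García-Soriano and Matsliah [3] strengthened the example. They gave instances in which only about an $n^{-1/2}$ fraction of the prescribed pairs can be joined by edge-disjoint monotone paths. We ask how much of the theorem survives when the matching must be respected and detours are allowed.

Suppose that every pair is at distance at most $r$. The classical methods of Beneš (see [11]) and of Valiant and Brebner [17] give small congestion, but their paths may have length of order $n$ however small $r$ is. Locality-preserving schemes for meshes [4] lose a factor polynomial in the dimension. Shortest paths have congestion $n^{O(r)}$, and a power of $n$ is necessary already for $r=3$. For fixed $r\ge3$, we know of no earlier result that makes both the length and the congestion subpolynomial in $n$. We prove the following.

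- Length $O(r^{3/2}\log n)$ and edge congestion $O(r\log^2 n)$ can always be achieved together, with each path staying within distance $r$ of its source (Theorem 1). Thus a permutation that moves every string by $\mathrm{polylog}(n)$ can be routed off-line in $\mathrm{polylog}(n)$ steps, with one packet per edge per step.
- Vertex congestion $r^2\,2^{O(\sqrt{\log n})}$ can always be achieved (Theorem 2).
- Some sets of comparable pairs at distance 2 require vertex congestion $\Omega(\sqrt{\log n/\log\log n})$, even with paths of arbitrary length (Theorem 3). So the obstruction in Kleitman's example can be made unbounded, and immune to detours.

The upper bounds are proved for all finite abelian Cayley graphs, with a somewhat worse dependence on $r$. Since the paths are not monotone, they give no new test of monotonicity. They do give a test, with a gap, for the Lipschitz property of functions into an arbitrary metric space (Corollary 2). We do not know whether the exponent $3/2$ is optimal.

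The starting point is that the Lehman–Ron theorem can be read as a case of Plünnecke's theorem on disjoint paths in commutative graphs (see [16, Sec. 6.5]). We prove an entropy version with an error term that measures how far the matching is from being "well mixed". We then show that making the error small is cheap. The proof uses Han's inequalities [7] and conditionally independent resampling, as in Tao's entropic sumset theory [15]. The use of entropy-maximizing couplings follows the study of Schrödinger bridges on graphs [14], where the matching is not prescribed.

## 2 Preliminaries

Let $G$ be an abelian group of order $N$, and let $B=-B$ be a subset of $G$ that contains $0$ and has size $b\ge3$. The Cayley graph has an edge $\{v,v+a\}$ for every $v\in G$ and $a\in B\setminus\{0\}$. The hypercube is the case $G=\mathbb Z_2^n$ and $B=\{0,e_1,\dots,e_n\}$. In this case we always assume $n\ge2$ and $r\le n$.

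**Definition 1** *An $r$-demand is a set of pairs $(s_i,t_i)$ such that the $s_i$ are distinct, the $t_i$ are distinct, and each $t_i$ is at distance at most $r$ from $s_i$. A* routing *consists of a simple path from $s_i$ to $t_i$ for every $i$. Its* edge (vertex) congestion *is the largest number of paths containing one edge (vertex).*

Entropy $H$ and mutual information $I$ are measured with natural logarithms. We use the following standard facts (see [1, 7] for the last three).

- *Birkhoff–von Neumann.* A nonnegative matrix whose row and column sums are at most $K$ is $K$ times a convex combination of partial permutation matrices.
- *Pinsker's inequality.* Distributions $p,q$ satisfy $\|p-q\|_1^2\le 2\sum p\ln(p/q)$.
- *Chernoff's bound.* If $X$ is a sum of independent indicators and $y\ge 6\,\mathrm E[X]$, then $\Pr[X\ge y]\le2^{-y}$.
- *The Local Lemma.* Consider events determined by independent variables. If each has probability at most $p$ and shares variables with fewer than $d$ others, and $epd\le1$, then with positive probability none of them occurs.

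Throughout, $K\stackrel{\rm def}{=}21>e^3$ and $R\stackrel{\rm def}{=}2^{16}$.

## 3 The Reduction

We show that if many pairs at distance $r$ are expensive to connect, then so are many pairs at distance $r/R$. The distance will be reduced one step at a time.

A point $\omega=(s,a_1,\dots,a_k)\in G\times B^k$ describes a walk from $s$. We write
$$t=s+a_1+\dots+a_k,\qquad x=t-a_k,\qquad u=(a_1,\dots,a_{k-1}),$$
where $x$ and $u$ are defined for $k\geq1$. The first lemma bounds the entropy that is lost when the end $t$ is moved back to $x$.

**Lemma 1** *Let $\omega$ be a random point of $G\times B^k$, $k\ge 1$, whose distribution is invariant under permutations of $a_1,\dots,a_k$. Then*
$$H(x)\ \ge\ \Big(1-\frac1k\Big)H(t)+\frac1kH(s)-I(u;a_k\mid x).$$

**Proof:** The pairs $(x,a_k)$ and $(t,a_k)$ determine each other, and so do $(x,u)$ and $(s,u)$. Hence $H(x)+H(a_k|x)=H(t)+H(a_k|t)$ and $I(u;a_k|x)=H(a_k|x)-H(a_k|s,u)$. Together these give
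$$H(x)-H(t)+I(u;a_k|x)=H(a_k|t)-H(a_k|s,u).$$
By subadditivity and symmetry, $kH(a_k|t)\ge H(a_1,\dots,a_k|t)=H(\omega)-H(t)$. By symmetry again, $H(a_j|s,a_1,\dots,a_{j-1})\ge H(a_k|s,u)$ for every $j$. The chain rule now gives $kH(a_k|s,u)\le H(\omega)-H(s)$. So the right-hand side above is at least $(H(s)-H(t))/k$. ■

A *$k$-plan* is a function $\pi:G\times B^k\to[0,\infty)$. We write $\pi[\cdot]$ for the total mass of an event, and set
$$\langle h\rangle_\pi\stackrel{\rm def}{=}\frac1N\sum_\omega\pi(\omega)h(\omega).$$
A plan is *admissible* if $\pi[s=v]\le1$ and $\pi[t=v]\le K$ for all $v\in G$. It is *balanced* if $\pi(\omega)$ depends only on $(s,t)$.

Below, $\rho(s,t)$ should be thought of as the cost of connecting $s$ to $t$, and $\langle\rho\rangle_\pi$ means $\langle\rho(s,t)\rangle_\pi$.

**Definition 2** *A function $\rho:G\times G\to[0,1]$ is $(\eta,\delta)$-smooth at $k$ if the following hold for every admissible balanced $k$-plan $\pi$.*

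*(a) There are functions $\bar\rho$ and $\chi\ge0$ on $G\times G$ such that $\langle \chi(x,t)\rangle_\pi\le\delta$, and $|\rho(s,t)-\bar\rho(s,x)|\le\eta+\chi(x,t)$ for every $\omega\in G\times B^k$.*

*(b) If $0\le\pi'\le\pi$ and $\pi'[x=v]\le K$ for all $v$, then $\langle\rho(s,t)-\rho(s,x)\rangle_{\pi'}\le\eta+\delta$.*

**Lemma 2** *There is an absolute constant $c>0$ for which the following holds. Let $r\ge1$ and $r'=\lfloor r/R\rfloor$. Let $\rho$ be $(\eta,\delta)$-smooth at every $k$ with $r'<k\le r$, where*
$$\eta=\frac{c}{r^{3/2}\ln b},\qquad \delta=\frac{c}{r^2\ln b}.$$
*Suppose that some $r$-plan $\pi$, with $\pi[s=v]=\pi[t=v]=1$ for all $v$, has $\langle\rho\rangle_\pi\ge1/8$. Then some admissible $r'$-plan has $\langle\rho\rangle\ge1/16$.*

**Proof:** For a function $\mu:G\to[0,\infty)$ with average $M\le1$, define
$$\mathrm{Ent}(\mu)=\frac1N\sum_v\mu(v)\ln\mu(v),\qquad P(\mu)=\mathrm{Ent}(\mu)+2(1-M).$$
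Since $y\ln y\ge y-1$, we have
$$-\mathrm{Ent}(\mu)\ \le\ 1-M\ \le\ P(\mu).\tag{1}$$

Let $\pi$ be an admissible $k$-plan, with $r'\le k\le r$. Put $\mu(v)=\pi[t=v]$ and $M=\langle1\rangle_\pi\le1$. Entropies refer to the distribution proportional to $\pi$. Define
$$\mathcal H(\pi)=M\cdot H(a_1,\dots,a_k\mid t),$$
with $\mathcal H(0)=0$. Thus $0\le\mathcal H(\pi)\le r\ln b$. Set
$$\theta=\frac1{64\,r\ln b},\qquad\gamma_k=\frac{k+1}{r'+1},\qquad J_k(\pi)=\langle\rho\rangle_\pi+\theta\,\mathcal H(\pi)-\gamma_kP(\mu).$$
Note that $1\le\gamma_k\le R$. Let $V_k$ be the maximum of the continuous function $J_k$ over the compact set of admissible $k$-plans.

The plan in the hypothesis has $P(\mu)=0$, so $V_r\ge1/8$. We show that
$$V_{k-1}\ \ge\ V_k-\frac1{32r}\qquad\text{for } r'<k\le r.\tag{2}$$
This suffices. Indeed, $P\ge0$ and $\theta\mathcal H\le1/64$, so a maximizer of $J_{r'}$ then has $\langle\rho\rangle\ge\frac18-\frac1{32}-\frac1{64}>\frac1{16}$.

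Fix $k$ and a maximizer $\pi$ of $J_k$. If $\pi=0$ then (2) is immediate, so assume $M>0$. Averaging $\pi$ over the walks with given ends $(s,t)$ preserves admissibility, $\mu$ and $\langle\rho\rangle$, and does not decrease $\mathcal H$. We may therefore assume that $\pi$ is balanced. Let
$$D=M\cdot I(u;a_k|x),\qquad \nu(v)=\pi[x=v].$$
We establish three claims.

**Claim 1:** $D\le2\eta^2/\theta^2+4\delta/\theta$.

**Claim 2:** $\gamma_{k-1}P(\nu)\le\gamma_kP(\mu)+RD$.

**Claim 3:** $V_{k-1}\ge\langle\rho\rangle_\pi+\theta\mathcal H(\pi)-\gamma_{k-1}P(\nu)-\eta-\delta-\theta\ln b$.

**Proof of Claim 1:** Identify $\omega$ with $(x,u,a_k)$. Let $\tilde\pi$ be the plan that has the same marginals as $\pi$ on $(x,u)$ and on $(x,a_k)$, and under which $u$ and $a_k$ are independent given $x$. The two plans have the same marginals on $(s,x)$ and on $(x,t)$. In particular, $\tilde\pi$ is admissible and has the same $\mu$. Also $\mathcal H(\tilde\pi)=\mathcal H(\pi)+D$. Since $\pi$ is a maximizer,
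$$\theta D\ \le\ \langle\rho\rangle_\pi-\langle\rho\rangle_{\tilde\pi}.$$
Subtracting $\bar\rho(s,x)$ from $\rho(s,t)$ does not change the right-hand side. By Definition 2(a),
$$\theta D\ \le\ \frac1N\sum_\omega|\pi(\omega)-\tilde\pi(\omega)|\cdot\big(\eta+\chi(x,t)\big)\ \le\ \frac\eta N\|\pi-\tilde\pi\|_1+2\delta.$$
After normalization, the relative entropy of $\pi$ with respect to $\tilde\pi$ is $I(u;a_k|x)=D/M$. Pinsker's inequality gives $\|\pi-\tilde\pi\|_1/N\le M\sqrt{2D/M}\le\sqrt{2D}$. Finally, $\eta\sqrt{2D}\le\theta D/2+\eta^2/\theta$, and the claim follows. □

**Proof of Claim 2:** We have $\mathrm{Ent}(\mu)=M(\ln(MN)-H(t))$. The same formula relates $\nu$ to $H(x)$, and $\sigma(v)=\pi[s=v]$ to $H(s)$. Since $\sigma\le1$, we have $\mathrm{Ent}(\sigma)\le0$. Lemma 1 applies because $\pi$ is balanced, and it gives
$$\mathrm{Ent}(\nu)\le(1-1/k)\,\mathrm{Ent}(\mu)+D.$$
By (1), $P(\nu)\le(1+1/k)P(\mu)+D$. Now multiply by $\gamma_{k-1}$, and use $\gamma_{k-1}(1+1/k)=\gamma_k$. □

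**Proof of Claim 3:** Let $\pi'(\omega)=\pi(\omega)\min\{1,K/\nu(x)\}$, and let $p=M-\langle1\rangle_{\pi'}$ be the discarded mass. Let $\pi''$ be the $(k-1)$-plan obtained from $\pi'$ by summing over $a_k$. The marginal of $\pi''$ on the end of the walk is $\nu'=\min\{\nu,K\}$, so $\pi''$ is admissible. Consider the three terms of $J_{k-1}(\pi'')$.

- By Definition 2(b), and since $\rho\le1$, we have $\langle\rho\rangle_{\pi''}\ge\langle\rho\rangle_\pi-p-\eta-\delta$.
- We have $\mathcal H(\pi)\le\ln b+M\cdot H(u|x)$. The distribution of $u$ given $x$ is the same under $\pi$ and $\pi'$, so $\mathcal H(\pi'')\ge M\cdot H(u|x)-p\,r\ln b$. Hence $\theta\mathcal H(\pi'')\ge\theta\mathcal H(\pi)-\theta\ln b-p$.
- The function $y\ln y-2y$ has derivative at least 2 for $y\ge K$. Hence $P(\nu')\le P(\nu)-2p$.

Since $\gamma_{k-1}\ge1$, the gain in the third term covers the two losses of $p$. □

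Claims 2 and 3 give $V_k-V_{k-1}\le\theta\ln b+\eta+\delta+RD$. Here $\theta\ln b=1/(64r)$ and $\eta+\delta\le2c/r$. By Claim 1, $D\le(2^{13}c^2+2^8c)/r$. So (2) holds when $c$ is a sufficiently small constant. ■

## 4 The Routing Theorems

In Claim 1, the end $t$ is exchanged for another neighbor of $x$. When vertices have a cost, we must be able to make this exchange without passing through $x$. The next lemma serves this purpose, and is not needed for edge congestion.

**Lemma 3** *There is an integer $\Lambda=2^{O(\sqrt{\log b})}$, $\Lambda\geq2$, with the following property. Let $Z\subseteq G$, and consider a 2-demand of $m$ pairs. If every path of length at most $\Lambda$ that joins one of the pairs meets $Z$, then $m\le\Lambda|Z|$.*

**Proof:** Let $h=\lceil\sqrt{\log_2b}\,\rceil$. We will take $\Lambda\ge2^{h+1}$. Discard the at most $2|Z|$ pairs with an endpoint in $Z$. Suppose that $m_0>0$ pairs remain, and let $U$ be the set of their endpoints. Let $d_Z$ denote distance in the graph with $Z$ deleted.

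A *triple* is a sequence $(s,x,t)$ with $s,t\in U$ and $x-s,\ t-x\in B$. Put $\zeta=64^h|Z|/m_0$. For $j=0,\dots,h$, we construct a nonnegative function $\pi_j$ on triples such that:

1. every triple in its support has $d_Z(s,t)>2^{h+1-j}$;
2. its total mass is at least $m_0/64^j$;
3. $\pi_j[s=v]\le1$ and $\pi_j[t=v]\le1$ for every $v$;
4. all its values are at most $\zeta^j$.

For $\pi_0$, give mass 1 to one triple for each pair. Now let $j<h$, and write $\pi=\pi_j$. Let $W$ be its total mass, and let $\epsilon=\zeta^j$. By Item 1, every triple in the support has $x\in Z$.

Let $y=s+t-x$ be the corner opposite to $x$. By averaging, we may assume that $\pi$ is invariant under $x\leftrightarrow y$ and under $s\leftrightarrow t$. Let $q(v,x)=\sum_t\pi(v,x,t)$. A triple is determined by $(s,x,y)$, so Item 3 gives
$$\sum_{(s,x,t)}q(s,x)\,q(s,y)\ \le\ \sum_s\Big(\sum_xq(s,x)\Big)^2\ \le\ W.$$
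Hence the triples with $q(s,x)q(s,y)>4\pi(s,x,t)$ have mass at most $W/4$. The same holds with $t$ in place of $s$. The remaining triples have mass at least $W/2$, and they satisfy
$$q(s,x)q(t,x)\cdot q(s,y)q(t,y)\le16\epsilon^2.$$
Call a triple *good* if $q(s,x)q(t,x)\le4\epsilon$ and $q(t,x)\le q(s,x)$. By the two symmetries, the good triples have mass at least $W/8$. Let $\nu(x)$ be the mass of the good triples with center $x$. Keep only the centers with $\nu(x)\ge W/(16|Z|)$. Their good triples have mass at least $W/16$.

Consider every ordered pair of good triples $(s,x,t)$ and $(s',x,t')$ with a common kept center and with $q(t',x)\le q(t,x)$. By the triangle inequality, some $v\in\{s,t\}$ has $d_Z(v,t')>2^{h-j}$. For one such $v$, add
$$\frac{\pi(s,x,t)\,\pi(s',x,t')}{2\nu(x)}$$
to $\pi_{j+1}(v,x,t')$.

Item 1 holds by construction. Any two good triples with a common kept center are considered in at least one order. So the total mass is at least $W/64$, which gives Item 2. Item 3 holds because of the factor 2 in the denominator. The value of $\pi_{j+1}$ at $(v,x,t')$ is at most $q(v,x)q(t',x)/\nu(x)$, and it is positive only if $q(v,x)q(t',x)\le4\epsilon$. It is therefore at most $64\epsilon|Z|/W\le\zeta\epsilon$, which gives Item 4.

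There are at most $2m_0b^2$ triples. For $j=h$ we obtain $m_0/64^h\le2m_0b^2\zeta^h$. That is,
$$m_0\le64^{h+1}(2b^2)^{1/h}|Z|=2^{O(\sqrt{\log b})}|Z|.\qquad■$$

We now consider three settings. In each of them we specify the *resources*, the paths that are *allowed* for a pair $(s,t)$, and two functions of $r$. Here $C$ is a sufficiently large absolute constant.

| Setting | Resources | Allowed paths | $L(r)$ | $Q(r)$ |
|---|---|---|---|---|
| (E) any Cayley graph | edges | within distance $r$ of $s$ | $Cr^{3/2}\ln b$ | $Cr^2\ln b$ |
| (H) the hypercube | edges | within distance $r$ of $s$ | $Cr^{3/2}\ln b$ | $Cr\ln b$ |
| (V) any Cayley graph | vertices | all | $C\Lambda r^{3/2}\ln b$ | $C\Lambda^2r^2\ln b$ |

Let $w$ assign nonnegative weights to the resources, and let $\|w\|$ be their sum. For an edge $\{v,v'\}$, let $w(v,v')$ be its weight in (E) and (H), and let it be $w(v)+w(v')$ in (V). Put $w(v,v)=0$. The *cost* of a path is the sum of $1/L(r)+w(v,v')$ over its edges. A pair is *blocked* if every path allowed for it has cost at least 1.

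**Lemma 4** *In each of the three settings, an $r$-demand of blocked pairs has at most $Q(r)\|w\|$ pairs.*

**Proof:** We use induction on $r\ge1$. Suppose that $m>Q(r)\|w\|$ blocked pairs form an $r$-demand.

We first make the instance dense. Starting from the empty set, build an $r$-demand $\mathcal D$ out of translates of the given pairs. As long as $|\mathcal D|<N/4$, a random translate of a pair repeats a source or a sink of $\mathcal D$ with probability less than $1/2$. So some translate of the given demand supplies at least $m/2$ new pairs. After at most $2N/m$ rounds we have $|\mathcal D|\ge N/4$. Replace $w$ by the sum of its corresponding translates. Now all the pairs of $\mathcal D$ are blocked, and
$$\|w\|\le2N/Q(r).\tag{3}$$

Let $\rho(s,t)$ be the minimum of 1 and the costs of the allowed paths from $s$ to $t$. For each pair of $\mathcal D$, give mass $1/2$ to one $r$-step walk from $s$ to $t$, and mass $1/2$ to its reverse. Every vertex then has equal outgoing and incoming mass, which is at most 1. Complete this mass to 1 using the walks $(v,0,\dots,0)$. The resulting plan has both marginals equal to 1, and $\langle\rho\rangle\ge1/8$.

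**Claim:** *If $C$ is large enough, then $\rho$ is smooth as required by Lemma 2.*

**Proof of the claim:** Let $r'<k\le r$, so that $k>r/R$. Let $\pi$ be an admissible balanced $k$-plan. Both $x$ and $t$ are within distance $r$ of $s$, so in all the settings
$$|\rho(s,t)-\rho(s,x)|\le1/L(r)+w(x,t).\tag{4}$$

*Setting (E).* Take $\bar\rho=\rho$ and $\chi(x,t)=w(x,t)$. By (4), both parts of Definition 2 hold, with $\eta=1/L(r)$, once $\langle w(x,t)\rangle_\pi\le\delta$. Admissibility and (3) give $\langle w(x,t)\rangle_\pi\le2K\|w\|/N\le4K/Q(r)$, which suffices.

*Setting (H).* We improve the last estimate. Given $(s,t)$, the word $(a_1,\dots,a_k)$ is uniform among the words with sum $t-s$. Let $m_i$ be the number of occurrences of $e_i$. For $j\ne i$, condition on the set of positions holding $e_i$ or $e_j$, and on the letters in the other positions. The only remaining constraint is the parity of $m_i$. If there are at least two such positions, then each of them is equally likely to hold either letter. Otherwise, $m_i\le1$. Hence $\mathrm E[m_i]\le\mathrm E[m_j]+1$.

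Averaging over $j$ gives $\mathrm E[m_i]\le k/n+1\le2$. By symmetry, $\Pr[a_k=e_i\mid s,t]\le2/k$. Therefore
$$\langle w(x,t)\rangle_\pi\le\frac{4K\|w\|}{kN}\le\frac{8KR}{r\,Q(r)},$$
which suffices.

*Setting (V).* For vertices $t,t'$ at distance at most 2, let $d(t,t')$ be the least sum of $w(v,v')$ along a path of length at most $\Lambda$ between them. If $d(t,t')>\tau$, then every such path meets $Z_\tau=\{v:w(v)>\tau/(2\Lambda)\}$. By Lemma 3, the sum of $d$ over any 2-demand is at most
$$\int_0^\infty\Lambda|Z_\tau|\,d\tau=2\Lambda^2\|w\|.$$
Let $t'$ be drawn from the distribution of $t$ given $x$ under $\pi$, and put
$$\bar\rho(s,x)=\mathrm E[\rho(s,t')],\qquad \chi(x,t)=\mathrm E[d(t,t')].$$
If $x$ has no mass, put $\bar\rho=0$ and $\chi=1$. In this setting $\rho$ is a metric, so $|\rho(s,t)-\bar\rho(s,x)|\le\Lambda/L(r)+\chi(x,t)$.

The joint mass of $(t,t')$ is a matrix with row and column sums at most $K$. By Birkhoff–von Neumann and (3),
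$$\langle \chi\rangle_\pi\le2K\Lambda^2\|w\|/N\le4K\Lambda^2/Q(r).$$
This gives Part (a). For Part (b), use (4) together with $\langle w(x,t)\rangle_{\pi'}\le2K\|w\|/N$. □

By Lemma 2, some admissible $r'$-plan has $\langle\rho\rangle\ge1/16$. The walks with $\rho\ge1/32$ carry mass at least $N/32$ in this plan. By Birkhoff–von Neumann, there is an $r'$-demand of at least $N/(32K)$ pairs, all with $\rho\ge1/32$.

If $r'=0$ this is impossible, since $\rho(s,s)=0$. Otherwise, since $L(r')\le L(r)/32$, these pairs are blocked with respect to the parameter $r'$ and the weights $32w$. The induction hypothesis and (3) give
$$\frac N{32K}\ \le\ 32\,Q(r')\|w\|\ \le\ \frac{64N}R.$$
This contradicts $R>2048K$. ■

**Theorem 1** *Every $r$-demand in a finite abelian Cayley graph has a routing by paths of length at most $L=O(r^{3/2}\log b)$, each within distance $r$ of its source, with edge congestion $O(r^2\log b\cdot\log L)$. In the $n$-dimensional hypercube, such a routing exists with edge congestion $O(r\log^2n)$.*

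**Theorem 2** *Every $r$-demand in a finite abelian Cayley graph has a routing by paths of length $r^{3/2}\,2^{O(\sqrt{\log b})}$, with vertex congestion $r^2\log(2r)\,2^{O(\sqrt{\log b})}$. In the $n$-dimensional hypercube, this congestion is $r^2\,2^{O(\sqrt{\log n})}$.*

**Proof of Theorems 1 and 2:** Fix one of the three settings, and write $L=L(r)$ and $Q=Q(r)$. Pairs with $s_i=t_i$ add at most 1 to the congestion, so we ignore them. Let $\mathcal P_i$ be the set of allowed simple paths of length at most $L$ for the $i$th pair. This set is nonempty, since it contains a shortest path.

Let $y$ assign nonnegative weights to the resources, and let $d_i$ be the least total $y$-weight of the resources on a path of $\mathcal P_i$. For $\tau>0$, define
$$w_\tau=\begin{cases}\min\{1,\,2y/\tau\}&\text{on resources with } y>\tau/(4L),\\ 0&\text{on all other resources.}\end{cases}$$
Suppose that the $i$th pair is not blocked by $w_\tau$, and take an allowed simple path of cost less than 1. It has fewer than $L$ edges, and hence at most $2L$ resources. The resources with $w_\tau=0$ contribute at most $\tau/2$ to its $y$-weight, and so do the others. Thus $d_i\le\tau$. By Lemma 4,
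$$\sum_id_i=\int_0^\infty|\{i:d_i>\tau\}|\,d\tau\ \le\ Q\int_0^\infty\|w_\tau\|\,d\tau\ =\ C^*\|y\|,$$
where $C^*=2Q(1+\ln 2L)$. This holds for every $y$. By the minimax theorem, there are distributions on the sets $\mathcal P_i$ under which every resource lies on at most $C^*$ paths in expectation.

Choose the paths independently from these distributions. Every path stays within distance $h$ of its source, where $h=r$ in (E) and (H), and $h=\lceil L\rceil$ in (V). Put $C'=\max\{C^*,\,2h\ln b\}$. By Chernoff's bound, a given resource lies on $6C'$ or more paths with probability at most $2^{-6C'}\le b^{-8h}$. This event shares variables with fewer than $b^{2h+1}$ other such events. By the Local Lemma, some choice of paths has congestion below $6C'$. Substituting the values of $L$ and $Q$ gives the stated bounds. ■

Simple paths of length at most $L$ and edge congestion $C'$ can be scheduled in $O(L+C')$ steps, with one packet per edge per step [12]. So every $r$-demand in the hypercube can be delivered, off-line, in $O(r^{3/2}\log n+r\log^2n)$ steps.

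## 5 Observations Concerning Theorems 1 and 2

We first show that the detours in Theorem 1 are necessary, already for $r=3$. The example is in the spirit of [3].

**Proposition 1** *For infinitely many $n$, the hypercube has a 3-demand for which every routing by shortest paths has edge congestion $\Omega(\sqrt n)$.*

**Proof:** Let $F$ be a vector space over $\mathbb F_2$ with $q$ elements. Index $n=3q^2$ coordinates by the pairs $(i,g)$, where $i\in\{1,2,3\}$ and $g\in F^3$ has $g_i=0$. Let $z(v)=\sum v_{(i,g)}\,g$. For a uniform string $v$, the vector $z(v)$ is uniform in $F^3$.

Match $v$ to the string obtained by flipping, for each $i$, the coordinate $(i,g)$ in which $g$ agrees with $z(v)$ outside position $i$. The three flips together preserve $z$, so this defines $2^{n-1}$ disjoint pairs.

Suppose that a shortest path flips a coordinate of type $i$ first, and one of type $j$ second. After the first flip, $z$ vanishes outside position $i$, which leaves $2^n/q^2$ possible strings. Given this string, there are $q$ possibilities for the second coordinate. So all the middle edges lie in a set of size at most $6\cdot2^n/q$, and the congestion is at least $q/12$. ■

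Next we show that the dependence on $n$ in Theorem 2 cannot be removed. In the construction, each pair needs a coordinate whose flip changes a concentrated function by much more than its standard deviation. This remains the case throughout a large neighborhood of the pair, so short detours do not help.

**Theorem 3** *For all sufficiently large $n$, the hypercube has a 2-demand, with $s_i<t_i$ for every $i$, for which every routing has vertex congestion $\Omega(\sqrt{\log n/\log\log n})$. No restriction is placed on the lengths of the paths.*

**Proof:** Let $d=\lfloor\log_2n\rfloor$, and let $q$ be the largest odd integer with $18q^2\ln q\le d$. Then $q=\Theta(\sqrt{\log n/\log\log n})$. Index $2^d$ of the coordinates by the vectors $g\in\{-1,1\}^d$, and define
$$z(v)=\sum_gv_g\,g\ \in\ \mathbb Z_q^d.$$

For every nonzero $\xi\in\mathbb Z_q^d$, at least half of the vectors $g$ satisfy $\xi\cdot g\not\equiv0\pmod q$, because $q$ is odd. Consider the distribution of $z(v)$ for a uniform $v$, possibly after fixing two coordinates of $v$ to 0. Each of its nontrivial Fourier coefficients has absolute value at most $\cos(\pi/q)^{2^{d-1}-2}=o(q^{-d})$. So in both cases, every value is taken with probability $(1+o(1))q^{-d}$.

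Let
$$\Phi(z)=\sum_{j=1}^d\cos(2\pi z_j/q),\qquad Z=\{v:|\Phi(z(v))|\ge d/(3q)\}.$$
For a uniform $z$, the summands are independent and have mean 0. Hoeffding's inequality gives $|Z|\le4e^{-d/(18q^2)}\,2^n\le4\cdot2^n/q$.

Call $z$ *typical* if $\sum_j|\sin(2\pi z_j/q)|\ge d/3$. Since $|\sin|\geq\sin^2$ and the latter has mean $1/2$, all but an $o(1)$ fraction of the vectors $z$ are typical. Let $g(z)_j=-1$ if $\sin(2\pi z_j/q)\ge0$, and $g(z)_j=1$ otherwise.

Take as sources all strings $s$ such that $z=z(s)$ is typical and $s_{g}=s_{-g}=0$, where $g=g(z)$. The sink $t$ is obtained by setting these two bits to 1. Since $z(t)=z(s)$, the sinks are distinct. The number of pairs is $m=(1/4-o(1))2^n\ge2^n/5$.

We claim that every path of length at most $q/50$ from $s$ to $t$ meets $Z$. Such a path contains an edge $\{v,v'\}$ in direction $g$, with $v_g=0$ and $v'_g=1$. Each entry of $z(v)$ is within $q/50$ of the corresponding entry of $z$. By the formula for a difference of cosines,
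$$\Phi(z(v'))-\Phi(z(v))=2\sin(\pi/q)\sum_j(-g_j)\sin\alpha_j,$$
where $|\alpha_j-2\pi z_j/q|\le2\pi/50+\pi/q\le1/6$. The sum is therefore at least $d/3-d/6$. Since $\sin(\pi/q)\ge2/q$, the difference is at least $2d/(3q)$. So $v$ or $v'$ lies in $Z$, as claimed.

Now consider any routing. If at least $m/2$ of its paths are longer than $q/50$, then some vertex lies on at least $q/500$ paths. Otherwise, at least $m/2$ paths meet $Z$, and some vertex of $Z$ lies on at least $q/40$ paths. ■

Finally, we return to testing. The *stretch* of a routing is the largest ratio between the length of a path and the distance between its ends.

**Corollary 1** *Every $n$-demand in the hypercube has a routing with stretch $O(n^{1/3}\log n)$ and edge congestion $O(n^{2/3}\log^2n)$.*

**Proof:** For each $j\geq0$ with $2^j\le n^{2/3}$, apply Theorem 1 to the pairs whose distance is in $(2^{j-1},2^j]$. The congestion bounds form a geometric series. The remaining nontrivial pairs are at distance more than $n^{2/3}/2$. Route them by Beneš's method, which handles any permutation with length less than $2n$ and constant edge congestion [11]. ■

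Let $f$ map $\{0,1\}^n$ to a metric space. Say that $f$ is *$\epsilon$-far from $\lambda$-Lipschitz* if it is not $\lambda$-Lipschitz on any set of at least $(1-\epsilon)2^n$ strings. This is the usual notion when Lipschitz maps into the range can be extended, as for $\ell_\infty^m$. The following is the edge test of Jha and Raskhodnikova [9]. For real-valued functions it needs no gap, and $O(n/\epsilon)$ repetitions suffice [5].

**Algorithm 1:** Select $O(\epsilon^{-1}n^{5/3}\log^2n)$ edges $\{v,v'\}$ uniformly and independently. Reject if and only if, for one of them, the distance between $f(v)$ and $f(v')$ exceeds 1.

**Corollary 2** *For some $\lambda=O(n^{1/3}\log n)$ and for every metric range, Algorithm 1 accepts every 1-Lipschitz function, and rejects with probability at least $2/3$ every function that is $\epsilon$-far from $\lambda$-Lipschitz.*

**Proof:** Acceptance is clear. Let $\lambda$ be the bound on the stretch in Corollary 1, and let $f$ be $\epsilon$-far from $\lambda$-Lipschitz. Take a maximal family of disjoint pairs that violate the $\lambda$-Lipschitz condition. The function is $\lambda$-Lipschitz outside these pairs, so there are more than $\epsilon2^{n-1}$ of them. Route them by Corollary 1. By the triangle inequality, each path contains an edge that causes rejection. Such edges therefore form an $\Omega(\epsilon/(n^{5/3}\log^2n))$ fraction of all the $n2^{n-1}$ edges. ■

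Two gaps remain. We do not know whether the length in Theorem 1 can be reduced to $r\cdot\mathrm{polylog}(n)$, which would make $\lambda$ polylogarithmic. Also, for $r=2$, the optimal vertex congestion is only known to lie between $(\log n)^{1/2-o(1)}$ and $2^{O(\sqrt{\log n})}$.
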